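\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\step}[2]{\par\smallskip\emph{Step #1: #2.}\ }

\title{Sharp Bounds on the Selection Probabilities of\\ Empirical Reverse Diffusions under Singular Score Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

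\begin{document}
\maketitle

\begin{abstract}
An empirical reverse diffusion can end at one of its $N$ training points even when the score error has infinite energy. We determine how far such errors can move the probabilities of these points, in the worst case over the dimension and the training set. The sampler is the continuous-time reverse Ornstein--Uhlenbeck diffusion with exact initialization, and the error is bounded along the trajectory. Suppose that the noise-prediction error is at most $\varepsilon$ at every noise level, and put $\lambda=\varepsilon\sqrt{8\log N}$. As $N\to\infty$ with $\lambda$ bounded, the largest relative entropy of the training law with respect to the output law is $(1+o(1))(e^\lambda-1-\lambda)$. For bounded $\varepsilon$ we also find the asymptotics of the logarithm of the smallest possible selection probability. At fixed $\varepsilon$ this probability is $\exp(-e^{(1+o(1))\lambda})$, below every power of $N$. Geometric sequences on the line are asymptotically extremal for both problems. For a general nonincreasing error envelope satisfying the known localization condition, the worst total variation error is comparable to the square root of the energy in the worst $\log N$ noise scales, truncated at one.
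\end{abstract}

\section{Introduction}

A diffusion model run with the exact score of a finite training set returns each training point with probability $1/N$ \cite{biroli,song}. Liao \cite{liao} showed that part of this statement survives very singular score errors. Under an error of order $t^{-\gamma}$, where $t$ is the noising time and $\gamma<1$, the trajectory still ends at a training point, and each point keeps a positive probability. This includes the range $\gamma\ge1/2$, where the exact and perturbed path laws can be mutually singular. That work does not estimate the errors in the selection probabilities, and its constants depend on the geometry of the training set.

The usual estimate comes from Girsanov's theorem, which charges the squared error at every noise scale \cite{chen}. For $\gamma\ge1/2$ the total is infinite. Stopping once the training points have been resolved gives a finite bound, but it diverges as their separation tends to zero. Yet the sampler only has to choose one of $N$ labels. We ask how many of the infinitely many noise scales can influence this choice, and how strongly.

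The answer is that about $\log N$ scales count, wherever the points lie. Their effect is quadratic in the error only while it is small; beyond that it is exponential. For a noise-prediction error of size $\varepsilon$, the governing parameter is $\lambda=\varepsilon\sqrt{8\log N}$. As $N\to\infty$ we find the following behavior.
\begin{center}
\begin{tabular}{p{0.28\linewidth}p{0.28\linewidth}p{0.32\linewidth}}
\multicolumn{1}{c}{$\lambda\to0$}&\multicolumn{1}{c}{$\lambda$ fixed}&\multicolumn{1}{c}{$\varepsilon$ fixed}\\[3pt]
The output is close to uniform for every training set.&
The worst relative entropy tends to $e^\lambda-1-\lambda$.&
A point can take a fixed share of the output, or have probability $\exp(-e^{(1+o(1))\lambda})$.
\end{tabular}
\end{center}

We work in the model of \cite{liao}. Let $S=\{y_1,\dots,y_N\}\subset\R^d$ consist of $N\ge2$ distinct points, and let $u_0$ be the uniform law on $S$. Put $a_t=e^{-t}$ and $h_t=1-e^{-2t}$. Let $w(\cdot,t)$ be the density of $a_tY+\sqrt{h_t}\,\xi$, where $Y\sim u_0$ and $\xi$ is an independent standard Gaussian vector. For a fixed $T>0$, the sampler is
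\begin{equation}\label{eq:sde}
\dd\widehat X_r=\bigl[\widehat X_r+2\nabla\log w(\widehat X_r,T-r)+2e_r\bigr]\dd r+\sqrt2\dd B_r,
\qquad \widehat X_0\sim w(\cdot,T),
\end{equation}
for $0\le r<T$. We write $X_t=\widehat X_{T-t}$. The initialization is exact, so any distortion of the output is due to the score error $e$.

\begin{assumption}[Admissible errors]\label{ass}
The process $e$ is progressively measurable, and \eqref{eq:sde} has a continuous adapted solution on $[0,T)$. There is a deterministic \emph{envelope} $E\ge0$, square integrable on compact subsets of $(0,T]$, with
\[
|e_r|\le E(T-r)\quad\text{a.e.},\qquad \lim_{t\downarrow0}\,t\int_t^T\frac{E(\sigma)}{\sigma}\dd\sigma=0 .
\]
\end{assumption}

By \cite[Theorem 2.1]{liao}, this assumption implies that $X_t\to y_I$ almost surely as $t\downarrow0$, for a random index $I$. The \emph{selection probabilities} are $q_i=\Prob(I=i)$, and we regard $q$ as a law on $S$.

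Our main example is the envelope
\begin{equation}\label{eq:eps}
E(t)=\varepsilon/\sqrt{h_t}.
\end{equation}
It says that the noise predictor $-\sqrt{h_t}\,\nabla\log w$ is in error by at most $\varepsilon$ at every noise level. It is admissible and has infinite energy.

\begin{theorem}[Worst-case distortion, simplified form]
Fix $\lambda>0$ and let $\varepsilon=\lambda/\sqrt{8\log N}$. Then
\[
\lim_{N\to\infty}\ \sup\ \KL(u_0\,\|\,q)=e^\lambda-1-\lambda ,
\]
where the supremum is over all dimensions, all $N$-point sets, and all admissible errors with envelope \eqref{eq:eps}.
\end{theorem}

Earlier results on the endpoint under perturbation mostly concern its location. Pidstrigach \cite{pid} obtains equivalence of terminal laws when the Girsanov weights are uniformly integrable. Alieva, Iyer, Novikov and Ryzhik \cite{alieva} prove support recovery on manifolds under relative score errors. Liu and Zuazua \cite{liu} prove endpoint convergence for guided dynamics under a condition on the error that need not preserve the endpoint law. Liao \cite[Example 2.7]{liao} gives a two-point example in which the weights change.

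Among distributional estimates, the closest in purpose is that of Giapitzakis, Moitra, Risteski and Rohatgi \cite{gmrr}. Under Poincar\'e-type conditions they replace the time horizon in the leading error term by the logarithm of a Poincar\'e constant, and they show that this logarithm is needed. They require only mean-square accuracy under the reference law. However, their bound for the sampler retains the total error energy as a second-order term, and their targets have densities. Reeves and Pfister \cite{reeves} and Aghapour, Bayraktar and Zhang \cite{abz} use mutual information or entropy in place of dimension to control the discretization error. Here entropy limits the effect of the score error itself.

We make three contributions. Theorem~\ref{thm:kl} gives the sharp asymptotics of the worst relative entropy. Theorem~\ref{thm:min} turns the positivity statement of \cite{liao} into a sharp bound that does not depend on the geometry. Theorem~\ref{thm:env} identifies, up to absolute constants, the norm of a nonincreasing envelope that governs the worst total variation error. We know of no earlier bound on the selection probabilities that is uniform over training sets and allows infinite error energy.

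The upper bounds start by subtracting the accumulated error from the trajectory. This does not change the endpoint, and the corrected path can be compared with the exact one at finite entropy cost. The cost is controlled by moments of the denoising error, integrated over all noise levels. The second moment is given by the I--MMSE identity \cite{gsv}, and the main work is to bound the higher moments with the right constants. The lower bounds use training sets whose points are resolved one at a time.

Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the bounds that hold for all training sets, and Section~\ref{sec:lower} constructs the extremal examples. Section~\ref{sec:end} discusses the scope of the results.

\section{Main results}\label{sec:main}

Throughout,
\[
L=\log N,\qquad \lambda=\varepsilon\sqrt{8L},\qquad \psi(x)=e^x-1-x .
\]
Define
\[
\mathcal K_N(\varepsilon)=\sup\KL(u_0\|q),\qquad
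\mathcal T_N(\varepsilon)=\sup\|q-u_0\|_{\TV},\qquad
\mathcal Q_N(\varepsilon)=\inf\min_iq_i .
\]
The suprema and the infimum are over all $d$, all $S\subset\R^d$ with $|S|=N$, and all admissible errors with envelope \eqref{eq:eps}. None of the constants or error terms below depends on $T$.

\begin{theorem}[Relative entropy]\label{thm:kl}
Fix $\lambda_0>0$. As $N\to\infty$, uniformly for $0<\lambda\le\lambda_0$,
\[
\mathcal K_N(\varepsilon)=(1+o(1))\,\psi(\lambda).
\]
\end{theorem}

\begin{corollary}[Threshold for recovering the weights]\label{cor:tv}
Let $N\to\infty$ and $\varepsilon=\varepsilon_N$. Then $\mathcal T_N(\varepsilon)\to0$ if and only if $\lambda\to0$, and $\mathcal T_N(\varepsilon)\to1$ if and only if $\lambda\to\infty$.
\end{corollary}

The next result concerns a single training point and allows $\lambda$ to diverge.

\begin{theorem}[The least likely training point]\label{thm:min}
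Fix $\varepsilon_0>0$. As $N\to\infty$, uniformly for $0<\varepsilon\le\varepsilon_0$,
\[
\log\frac1{\mathcal Q_N(\varepsilon)}=(1+o(1))\,\mathcal A,\qquad
\mathcal A=e^{-2\varepsilon^2}\int_0^{L}e^{\varepsilon\sqrt{8\ell}}\dd\ell .
\]
\end{theorem}

\begin{remark}[Two regimes]
For fixed $\lambda$, Theorem~\ref{thm:min} reads
\[
\mathcal Q_N=N^{-\beta(\lambda)+o(1)},\qquad \beta(\lambda)=\frac{2\bigl(1+(\lambda-1)e^\lambda\bigr)}{\lambda^2}.
\]
For fixed $\varepsilon$, it reads
\[
\log\frac1{\mathcal Q_N}\sim\frac{\sqrt{\log N}}{\sqrt2\,\varepsilon}\exp\Bigl(\varepsilon\sqrt{8\log N}-2\varepsilon^2\Bigr).
\]
Thus no fixed accuracy guarantees every training point a probability polynomial in $1/N$.
\end{remark}

Both theorems remain true if one allows only $d=1$, the sets $S=\{\theta,\theta^2,\dots,\theta^N\}$ with $0<\theta<1$, and the deterministic error $e_r=\varepsilon/\sqrt{h_{T-r}}$. Reversing the sign of this error has the opposite effect.

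\begin{proposition}[A dominant training point]\label{prop:max}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. For each $N\ge2$, some $N$-point subset of $\R$ has $\max_iq_i\ge c(\varepsilon)$ under the error $e_r=-\varepsilon/\sqrt{h_{T-r}}$.
\end{proposition}

For a general envelope, set
\[
\|E\|_N^2=\sup\Bigl\{\int_AE(t)^2\dd t:\ A\subset(0,T],\ \int_A\frac{\dd t}{h_t}\le\log N\Bigr\}.
\]
The measure $\dd t/h_t$ is half of length in the logarithm of the signal-to-noise ratio. So $\|E\|_N^2$ is the energy in the worst $\log N$ noise scales, which need not be adjacent.

\begin{theorem}[Only $\log N$ scales count]\label{thm:env}
There are absolute constants $c,C>0$ such that, for every $N\ge2$ and every nonincreasing envelope $E$ as in Assumption~\ref{ass},
\[
c\min\{1,\|E\|_N\}\le\sup\|q-u_0\|_{\TV}\le C\min\{1,\|E\|_N\}.
\]
The supremum is over all $d$, all $S$ with $2\le|S|\le N$, and all admissible errors with envelope $E$. The upper bound does not require monotonicity.
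\end{theorem}

\begin{remark}[Power laws]
For \eqref{eq:eps} we have $\|E\|_N=\varepsilon\sqrt{\log N}$. For $E(t)=Mt^{-\gamma}$ with $1/2<\gamma<1$ the norm is infinite, so a small amplitude $M$ does not give a small error uniformly over $S$. Proposition~\ref{prop:entropy} still gives a finite bound for each $S$.
\end{remark}

\section{Proofs of the uniform bounds}\label{sec:upper}

\subsection{The Gaussian channel and a formula for the weights}

We use the stochastic localization coordinates of \cite{eam}. Up to factors of two, this is the change of variables in \cite[Section 3.1]{liao}. Put
\[
s=\frac{a_t^2}{h_t},\qquad s_0=\frac{a_T^2}{h_T},\qquad Z_s=\frac{a_t}{h_t}X_t,\qquad f_s=\frac{h_t}{a_t}e_{T-t}.
\]
With $\mu_j=1/N$, define
\[
\Phi(s,z)=\log\sum_j\mu_je^{z\cdot y_j-s|y_j|^2/2},\qquad
\pi_j=\mu_je^{z\cdot y_j-s|y_j|^2/2-\Phi},\qquad m=\nabla\Phi=\sum_j\pi_jy_j .
\]
Then \eqref{eq:sde} becomes
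\begin{equation}\label{eq:Z}
\dd Z_s=[m(s,Z_s)+f_s]\dd s+\dd W_s,\qquad Z_{s_0}\sim s_0Y+\sqrt{s_0}\,\xi,
\end{equation}
with $W$ a Brownian motion. The drift $m$ is bounded and Lipschitz in $z$. When $f=0$, the solution has the law of the Gaussian channel $sY+W_s$, and $\pi$ is the posterior law of $Y$. Differentiation gives
\begin{equation}\label{eq:HJ}
\partial_s\Phi+\tfrac12\Delta\Phi=-\tfrac12|m|^2 .
\end{equation}

The envelope becomes $|f_s|\le U(s)=h_tE(t)/a_t$. Assumption~\ref{ass} gives
\[
\bar U(s):=\int_{s_0}^sU=\int_t^T\frac{E(\sigma)}{\sinh\sigma}\dd\sigma=o(s)\qquad(s\to\infty).
\]
For \eqref{eq:eps} we have $U(s)=\varepsilon/\sqrt s$ and $\bar U(s)\le2\varepsilon\sqrt s$. Since $Z_s/s=X_t/a_t\to y_I$, bounded convergence gives
\begin{equation}\label{eq:qlimit}
q_i=\lim_{b\to\infty}\E\,\pi_i(b,Z_b).
\end{equation}

The next lemma also covers arbitrary positive weights $\mu_j=\Prob(Y=y_j)$ and the case $s_0=0$. We need this in Section~\ref{sec:two}.

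\begin{lemma}[Representation of the weights]\label{lem:FK}
Let $Z$ solve \eqref{eq:Z} on $[s_0,b]$, with $\int_{s_0}^b|f_s|\dd s$ bounded. For each $i$ there is a probability $\Prob^i$, equivalent to $\Prob$, under which
\[
Z_s=sy_i+W_s^i+\int_{s_0}^sf,
\]
where $W^i$ has the law of a standard Brownian motion restricted to $[s_0,b]$. Moreover, with $m=m(s,Z_s)$,
\begin{align}
\E\,\pi_i(b,Z_b)&=\mu_i\,\E^i\exp\int_{s_0}^b(y_i-m)\cdot f_s\dd s,\label{eq:FK}\\
\frac12\E^i\int_{s_0}^b|m-y_i|^2\dd s&\le\log\frac1{\mu_i}+\E^i\int_{s_0}^b(m-y_i)\cdot f_s\dd s.\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:HJ}, $\dd\pi_i=\pi_i(y_i-m)\cdot(\dd W_s+f_s\dd s)$. Let $\Prob^i$ have density $\mu_i^{-1}\pi_i(s_0,Z_{s_0})$ times the stochastic exponential of $\int_{s_0}^b(y_i-m)\cdot\dd W$. This gives \eqref{eq:FK}. By Bayes' formula, $Z_{s_0}$ has law $\mathcal N(s_0y_i,s_0\mathrm{Id})$ under $\Prob^i$, and Girsanov's theorem gives the stated form of $Z$. Finally,
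\[
\dd\log\pi_i=(y_i-m)\cdot(\dd W_s^i+f_s\dd s)+\tfrac12|y_i-m|^2\dd s .
\]
We have $\log\pi_i(b,Z_b)\le0$. Also $\E^i\log(\pi_i(s_0,Z_{s_0})/\mu_i)\ge0$, because it is a relative entropy. Taking expectations proves \eqref{eq:energy}.
\end{proof}

For equal weights, write $v_j=\sqrt s\,|y_j-y_i|$. Then
\begin{equation}\label{eq:ratio}
R_j:=\frac{\pi_j}{\pi_i}=\exp\Bigl\{(y_j-y_i)\cdot\Bigl(W^i_s+\int_{s_0}^sf\Bigr)-\frac{v_j^2}2\Bigr\}.
\end{equation}
Since $\pi_j\le\min\{1,R_j\}\le\sqrt{R_j}$, we obtain
\begin{equation}\label{eq:pair}
\E^i\pi_j(s,Z_s)\le e^{\kappa v_j/2-v_j^2/8}\qquad\text{whenever }\Bigl|\int_{s_0}^sf\Bigr|\le\kappa\sqrt s\ \text{ a.s.}
\end{equation}

\subsection{An entropy bound for errors of infinite energy}

In the exact channel, with $Y\sim u_0$ independent of a standard Brownian motion $W$, put
\[
m_s=m(s,sY+W_s),\qquad \rho_s=|Y-m_s|,\qquad \mmse(s)=\E\rho_s^2\qquad(s\ge0).
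\]
These quantities depend only on $S$.

\begin{proposition}[Entropy of the output]\label{prop:entropy}
Under Assumption~\ref{ass}, write $E=E_1+E_2$ with deterministic measurable $E_1,E_2\ge0$. Let $U_1$ and $\bar U_1$ correspond to $E_1$. Then
\[
\sqrt{\KL(u_0\|q)}\le\sqrt{\mathcal J}+\|E_2\|_{L^2(0,T)},\qquad
\mathcal J=\int_{s_0}^\infty U_1(s)\,\E\bigl[\rho_s\bigl(e^{\bar U_1(s)\rho_s}-1\bigr)\bigr]\dd s<\infty .
\]
\end{proposition}

The proof applies Girsanov's theorem to a process that agrees with the sampler only asymptotically, as in the asymptotic coupling method \cite{hms}. Step~2 is an analogue of Verd\'u's mismatched estimation identity \cite{verdu} for an adapted shift.

\begin{proof}
\step1{Removing the accumulated error}
Split $f=f^1+f^2$ in the proportion $E_1:E_2$. Set
\[
D_s=\int_{s_0}^sf^1,\qquad\widetilde Z=Z-D,\qquad \widetilde m=m(s,\widetilde Z_s),\qquad\delta=m(s,Z_s)-\widetilde m .
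\]
Then $\dd\widetilde Z=\widetilde m\dd s+\dd\widetilde W$, where $\dd\widetilde W=\dd W+(\delta+f^2)\dd s$. Fix $b<\infty$. Since $\delta$ is bounded, Novikov's condition holds on $[s_0,b]$. Girsanov's theorem gives a probability $\widetilde\Prob$ under which $\widetilde W$ is Brownian and the initial law is unchanged. Under $\widetilde\Prob$, the process $\widetilde Z$ has the law of the exact channel.

Consider the point of $S$ nearest to $\widetilde Z_b/b$. As $b\to\infty$, its law under $\widetilde\Prob$ tends to $u_0$. Its law under $\Prob$ tends to $q$, because $D_b/b\to0$. Data processing and lower semicontinuity give
\begin{equation}\label{eq:dp}
\KL(u_0\|q)\le\liminf_{b\to\infty}\frac12\widetilde\E\int_{s_0}^b|\delta+f^2|^2\dd s .
\end{equation}
A change of variables gives $\frac12\int|f^2|^2\dd s\le\int_0^TE_2^2\dd t$. By Minkowski's inequality, it remains to bound $\frac12\widetilde\E\int_{s_0}^b|\delta|^2\dd s$ by $\mathcal J$.

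\step2{A convexity identity}
The process
\[
\mathcal B_s=\Phi(s,Z_s)-\Phi(s,\widetilde Z_s)-\widetilde m\cdot D_s
\]
is nonnegative, since $\Phi$ is convex in $z$, and it vanishes at $s_0$. Under $\widetilde\Prob$, the process $\widetilde m$ is a martingale and $\dd Z=(\widetilde m+f^1)\dd s+\dd\widetilde W$. By \eqref{eq:HJ}, the three terms in $\mathcal B$ have drifts
\[
m\cdot(\widetilde m+f^1)-\tfrac12|m|^2,\qquad \tfrac12|\widetilde m|^2,\qquad \widetilde m\cdot f^1,
\]
where $m=m(s,Z_s)$. Hence $\mathcal B$ has drift $\delta\cdot f^1-\frac12|\delta|^2$. Its stochastic integrand is bounded on $[s_0,b]$, so
\begin{equation}\label{eq:bregman}
\frac12\widetilde\E\int_{s_0}^b|\delta|^2\dd s\le\int_{s_0}^bU_1(s)\,\widetilde\E|\delta|\dd s .
\end{equation}

\step3{Tilting the posterior}
With $\widetilde\pi_j=\pi_j(s,\widetilde Z_s)$,
\[
\delta=\frac{\sum_j\widetilde\pi_j(y_j-\widetilde m)\bigl(e^{D_s\cdot(y_j-\widetilde m)}-1\bigr)}{\sum_j\widetilde\pi_je^{D_s\cdot(y_j-\widetilde m)}} .
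\]
The denominator is at least one by Jensen's inequality, and $|D_s|\le\bar U_1(s)$. Therefore $\widetilde\E|\delta|\le\E[\rho_s(e^{\bar U_1(s)\rho_s}-1)]$. With \eqref{eq:dp} and \eqref{eq:bregman}, this proves the bound.

Finally, let $\Lambda$ and $\Lambda'$ be the separation and the diameter of $S$. We have $\rho_s\le\Lambda'$, and \eqref{eq:pair} gives $\E\rho_s\le N\Lambda'e^{-s\Lambda^2/8}$. Thus $\mathcal J\le N\int e^{-s\Lambda^2/8}\dd(e^{\Lambda'\bar U_1(s)})$, which is finite because $\bar U_1(s)=o(s)$.
\end{proof}

\subsection{Higher moments of the denoising error}

The I--MMSE identity gives $\int_0^\infty\mmse(s)\dd s=2L$; we recover it in Step~1 below. Hence
\[
\nu(\mathrm d\omega,\mathrm ds)=\frac{\rho_s^2}{2L}\dd s\;\Prob(\mathrm d\omega)
\]
is a probability measure. Write $\nu[\,\cdot\,]$ for its expectation, and put
\[
V_s=\sqrt s\,\rho_s,\qquad\zeta=V_s/\sqrt{2L}.
\]
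We show that, under $\nu$, the variable $\zeta^2$ is asymptotically dominated by a uniform variable on $[0,1]$.

\begin{proposition}[Integrated moment bounds]\label{prop:moments}
The following hold uniformly over $d$ and over all $N$-point sets.
\begin{enumerate}
\item[(i)] For each $p\ge0$, $\nu[\zeta^p]\le\frac2{p+2}+o(1)$ as $N\to\infty$.
\item[(ii)] For each $c>0$, $\nu[e^{c\zeta}]\le C(c)$ for all $N\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step1{The accumulated squared error}
Let $J_s=\int_0^s\rho_\tau^2\dd\tau$, and let $\pi_Y(s)$ be the posterior weight of the true point. It\^o's formula gives the pointwise I--MMSE identity (compare \cite{vw})
\[
\log\pi_Y(s)=-L+\tfrac12J_s+M_s,\qquad M_s=\int_0^s(Y-m_\tau)\cdot\dd W_\tau .
\]
The left side is nonpositive, so $\E M_s^2=\E J_s\le2L$. It tends to zero almost surely, so $J_\infty=2L-2M_\infty$. Thus $J_\infty$ has mean $2L$ and variance $8L$. For $x\ge0$ it follows that
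\begin{equation}\label{eq:J}
\nu(J_s>2Lx)=\frac{\E(J_\infty-2Lx)_+}{2L}\le(1-x)_++\sqrt{2/L}.
\end{equation}

\step2{Approximate monotonicity}
If $\rho$ were nonincreasing along each path, we would have $V_s^2\le J_s$. We prove an approximate version. Let $\eta\in(0,1/2)$ and $s'=(1-\eta)s$, and define
\[
\Theta_s=\int_0^s(m_s-m_\tau)\dd\tau=\int_0^s\tau\dd m_\tau,\qquad
A_s=\sqrt s\,|m_s-m_{s'}|,\qquad C_s=(Y-m_s)\cdot\Theta_{s'} .
\]
Integrating $\rho_\tau^2\ge\rho_s^2+2(Y-m_s)\cdot(m_s-m_\tau)$ over $0\le\tau\le s'$ gives
\begin{equation}\label{eq:mono}
(1-\eta)V_s^2\le J_s+2V_sA_s+2|C_s| .
\end{equation}

The process $m_s$ is a martingale in the filtration of the observations. Hence $\E|m_s-m_{s'}|^2=\mmse(s')-\mmse(s)$, and
\[
\nu\Bigl[\frac{A_s^2}{V_s^2}\Bigr]\le\frac1{2L}\int_0^\infty\bigl(\mmse(s')-\mmse(s)\bigr)\dd s=\frac\eta{1-\eta}.
\]

The vector $\Theta_{s'}$ is known at time $s'$, so $\Theta_{s'}\cdot m_s$ is the best mean-square estimate of $\Theta_{s'}\cdot Y$ at time $s$. A competing estimate uses only the observed increment on $[s',s]$, namely $\Theta_{s'}\cdot\bigl(Y+(W_s-W_{s'})/(\eta s)\bigr)$. Comparing the two gives $\E C_s^2\le\E|\Theta_{s'}|^2/(\eta s)$. Now $\E|\Theta_s|^2=-\int_0^s\tau^2\dd\mmse(\tau)$ is nondecreasing in $s$, and Tonelli's theorem gives
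\[
\int_0^\infty\frac{\E|\Theta_s|^2}{s^2}\dd s=-\int_0^\infty\tau\dd\mmse(\tau)=\int_0^\infty\mmse(\tau)\dd\tau=2L .
\]
Therefore $\nu[C_s^2/V_s^2]\le1/\eta$.

Take $\eta=L^{-1/2}$. By Markov's inequality, outside a set of $\nu$-measure $O(L^{-1/4})$ we have $A_s\le L^{-1/8}V_s$ and $|C_s|\le L^{3/8}V_s$. There \eqref{eq:mono} reads
\[
(1-o(1))\zeta^2\le\frac{J_s}{2L}+o(1)\,\zeta .
\]
Together with \eqref{eq:J}, this gives, for each $x>0$,
\begin{equation}\label{eq:dom}
\nu(\zeta>x)\le(1-x^2)_++o(1).
\end{equation}

\step3{Tails}
Let $g(v)=v^2e^{cv/\sqrt{2L}}$, $K=4\sqrt L$ and $\phi=(g-g(K))_+$. Treating $v\le2K$ and $v>2K$ separately shows that $g(v)\le e^{6c}v^2+2\phi(v)$. The function $\phi$ is convex and nondecreasing, so
\[
\phi(V_s)\le\sum_j\pi_j\,\phi(\sqrt s\,|y_j-Y|).
\]
Condition on $Y$ and apply \eqref{eq:pair} with $\kappa=0$. Since $Ne^{-v^2/16}\le1$ for $v\ge K$, and $2L\ge1$,
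\[
\int_0^\infty\E\phi(V_s)\frac{\dd s}s\le2N\int_K^\infty g(v)e^{-v^2/8}\frac{\dd v}v\le2\int_0^\infty ve^{cv-v^2/16}\dd v .
\]
As $\nu[e^{c\zeta}]=(2L)^{-1}\int_0^\infty\E g(V_s)\dd s/s$, this proves (ii). Part (i) follows by integrating \eqref{eq:dom} against $px^{p-1}\dd x$, with domination supplied by (ii).
\end{proof}

\subsection{The upper bounds in Theorems~\ref{thm:kl} and~\ref{thm:env}}

Suppose $E_1\le\varepsilon/\sqrt{h_t}$. Since $2\varepsilon V_s=\lambda\zeta$,
\[
\mathcal J\le\int_0^\infty\E\bigl[\varepsilon V_s(e^{2\varepsilon V_s}-1)\bigr]\frac{\dd s}s
=\frac\lambda2\,\nu\Bigl[\frac{e^{\lambda\zeta}-1}{\zeta}\Bigr]
=\frac{\lambda^2}2\sum_{p\ge0}\frac{\lambda^p\,\nu[\zeta^p]}{(p+1)!}.
\]
For $\lambda\le\lambda_0$, Proposition~\ref{prop:moments}(ii) with $c=2\lambda_0$ dominates this series by a geometric one. Applying part (i) term by term, we get
\begin{equation}\label{eq:Jbound}
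\mathcal J\le C(\lambda_0)\lambda^2\quad(N\ge2),\qquad
\mathcal J\le\psi(\lambda)+o(1)\lambda^2\quad(N\to\infty).
\end{equation}
Since $\psi(\lambda)\ge\lambda^2/2$, Proposition~\ref{prop:entropy} with $E_2=0$ proves the upper bound in Theorem~\ref{thm:kl}.

For Theorem~\ref{thm:env} we may assume $0<\|E\|_N\le1$. Put $\varepsilon=\|E\|_N/\sqrt L$ and $A=\{t:E(t)>\varepsilon/\sqrt{h_t}\}$. Then $\int_A\dd t/h_t\le L$, since otherwise a subset of $A$ of measure $L$ would carry energy greater than $\|E\|_N^2$. Thus $E_2=E\mathbf 1_A$ has $L^2$ norm at most $\|E\|_N$, while $E_1=E-E_2\le\varepsilon/\sqrt{h_t}$. For $|S|\le N$, the first bound in \eqref{eq:Jbound}, with $\lambda_0=\sqrt8$, gives $\mathcal J\le C\|E\|_N^2$. Proposition~\ref{prop:entropy} and Pinsker's inequality finish the proof.\qed

\subsection{The upper bound in Theorem~\ref{thm:min}}

Put $\kappa=2\varepsilon$. Comparing the sum with the integral shows that, uniformly for $\varepsilon\le\varepsilon_0$,
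\begin{equation}\label{eq:Asum}
\mathcal A\sim\sum_{j=2}^N\frac1j\,e^{\kappa\sqrt{2\log j}-\kappa^2/2},\qquad
\mathcal A\ge c(\varepsilon_0)\,(L+\varepsilon^2L^2).
\end{equation}
The second bound follows from $e^x\ge1+x^2/2$.

\step1{Reduction to a first moment}
Fix a training point. Label it $y_1$, and order the others by distance from it. For $b<\infty$, apply Lemma~\ref{lem:FK} with $i=1$, and set
\[
H_s=\sqrt s\,|m(s,Z_s)-y_1|,\qquad G=L+\varepsilon\,\E^1\int_{s_0}^bH_s\frac{\dd s}s<\infty .
\]
Jensen's inequality in \eqref{eq:FK}, together with \eqref{eq:energy}, gives
\begin{equation}\label{eq:G}
-\log\E\,\pi_1(b,Z_b)\le G,\qquad \E^1\int_{s_0}^bH_s^2\frac{\dd s}s\le2G .
\end{equation}
By \eqref{eq:qlimit}, it suffices to prove $G\le(1+o(1))\mathcal A$ uniformly in $b$.

\step2{Crowded scales}
Let $n(x)=\#\{j:|y_j-y_1|\le x\}$, $K=L^2$ and $\eta=L^{-1/2}$. Call $s$ \emph{crowded} if
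\[
n(K/\sqrt s)>e^\eta\,n\bigl(1/(K\sqrt s)\bigr).
\]
Since $\log n$ increases from $0$ to $L$,
\[
\int_0^\infty\log\frac{n(K/\sqrt s)}{n(1/(K\sqrt s))}\,\frac{\dd s}s=4L\log K .
\]
The crowded set therefore has $\dd s/s$-measure at most $8L^{3/2}\log L=o(L^2)$. By Cauchy--Schwarz, \eqref{eq:G} and \eqref{eq:Asum}, it contributes at most $o(1)\sqrt{\mathcal AG}$ to $G$.

\step3{The remaining scales}
Suppose $s$ is not crowded, and put $n=n(1/(K\sqrt s))$. The variable
\[
\bar\xi=\frac1n\sum_{k\le n}(y_k-y_1)\cdot W^1_s
\]
is a centered Gaussian of variance at most $K^{-2}$. Hence $\Prob^1(\bar\xi<-\eta)\le e^{-L^3/2}$. On the complementary event, \eqref{eq:ratio} and Jensen's inequality give, for large $N$,
\[
\sum_{k\le n}R_k\ge n\exp\Bigl(\bar\xi-\frac\kappa K-\frac1{2K^2}\Bigr)\ge ne^{-2\eta}.
\]
If $v_j\le K$, then $j\le n(K/\sqrt s)\le e^\eta n$. On the same event we thus have
\[
\pi_j\le e^{3\eta}\min\{1,R_j/j\}.
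\]
If $v_j>K$, we use \eqref{eq:pair}.

Now $H_s\le\sum_j\pi_jv_j$ and $\varepsilon v_j\dd s/s=\kappa\dd v_j$. So the uncrowded scales contribute to $G$ at most
\begin{equation}\label{eq:good}
e^{3\eta}\sum_{j=2}^NF(\log j)+\kappa NKe^{-L^3/2}+\kappa N\int_K^\infty e^{\kappa v/2-v^2/8}\dd v,
\end{equation}
where, for a standard normal $\xi$,
\[
F(\ell)=\kappa\int_0^\infty\E\min\bigl\{1,e^{-\ell+\kappa v+v\xi-v^2/2}\bigr\}\dd v .
\]
The last two terms in \eqref{eq:good} are $o(1)$.

\step4{A Gaussian integral}
Let $\chi$ be an independent standard exponential variable. Tilting the law of $\xi$ by $e^{v\xi-v^2/2}$ shows that the expectation in $F$ equals
\[
e^{-\ell+\kappa v}\,\Prob\bigl(v(\xi+\kappa)+v^2/2\le\ell+\chi\bigr).
\]
Hence
\[
F(\ell)=e^{-\ell}\bigl(\E e^{\kappa v_*}-1\bigr),\qquad v_*=\sqrt{2\ell+2\chi+(\xi+\kappa)^2}-\xi-\kappa .
\]
With $Q=2\chi+(|\xi|+2\varepsilon_0)^2$, we have
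\[
v_*\le\sqrt{2\ell}-\xi-\kappa+\bigl(\sqrt{2\ell+Q}-\sqrt{2\ell}\bigr).
\]
The bracket tends to zero as $\ell\to\infty$. It is at most $\sqrt Q$, which has all exponential moments. Thus, uniformly for $\varepsilon\le\varepsilon_0$,
\[
\E e^{\kappa v_*}\le(1+o(1))\,e^{\kappa\sqrt{2\ell}-\kappa^2/2}\qquad(\ell\to\infty),
\]
and the left side is bounded for bounded $\ell$. By \eqref{eq:Asum}, $\sum_{j=2}^NF(\log j)\le(1+o(1))\mathcal A-L$.

Combining the steps gives $G\le(1+o(1))\mathcal A+o(1)\sqrt{\mathcal AG}$. Therefore $G\le(1+o(1))\mathcal A$.\qed

\section{Extremal training sets}\label{sec:lower}

\subsection{One point against a cluster}\label{sec:two}

Let $k\ge2$, $\ell=\log(k-1)$ and $\kappa\in\R$. For a real standard Brownian motion $W$, put
\[
\Gamma_\pm(v)=W_{v^2}+\kappa v\pm\frac{v^2}2-\ell,\qquad
\Xi_k=\int_0^\infty\frac{\dd v}{1+e^{\Gamma_+(v)}},\qquad
\Xi_k'=\int_0^\infty\frac{\dd v}{1+e^{-\Gamma_-(v)}} .
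\]
Define $p_k=k^{-1}\E e^{\kappa\Xi_k}$. It describes the chance that a single point is chosen over a cluster of $k-1$ coincident points.

\begin{lemma}[Two-point estimates]\label{lem:two}
\begin{enumerate}
\item[(i)] $1-p_k=\frac{k-1}k\E e^{-\kappa\Xi_k'}$. In particular $0<p_k<1$.
\item[(ii)] Fix $\kappa_0>0$. As $k\to\infty$, uniformly for $0<\kappa\le\kappa_0$,
\[
\log(kp_k)\ge(1-o(1))\,\kappa\sqrt{2\log k},\qquad
\log(kp_k)\ge\kappa\sqrt{2\log k}-\frac{\kappa^2}2-o(1).
\]
\item[(iii)] If $\kappa<0$, then $p_k\le1/2$ and $\sum_kp_k<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:FK} to the points $0$ and $1$ with weights $1-1/k$ and $1/k$, taking $s_0=0$ and $f_s=\kappa/(2\sqrt s)$. With $s=v^2$, the posterior log-odds of the point $1$ are $\Gamma_-$ and $\Gamma_+$ under the two respective measures. The two left sides of \eqref{eq:FK} add up to one. Let $b\to\infty$, using monotone convergence in one term and bounded convergence in the other.

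(ii) Put $R=\sqrt{2\ell}$ and $\xi=W_{R^2}/R$. By Brownian scaling, uniformly for $|x|\le R^{1/4}$,
\[
\Gamma_+(R-x)=R(\xi+\kappa-x)+O_{\Prob}(R^{5/8}).
\]
Uniformly for $R^{1/4}\le x\le R$, we have $\Gamma_+(R-x)\le O_{\Prob}(R)-R^{5/4}/2$. So for fixed $\eta>0$, with probability tending to one, $\Gamma_+\le-\eta R/2$ on $[0,R-\xi-\kappa-\eta]$. Hence
\[
\Xi_k\ge R-\xi-\kappa-o_{\Prob}(1),
\]
uniformly in $\kappa$. Since $\Xi_k\ge0$, this gives $\E\Xi_k\ge(1-o(1))R$, and the first bound follows from Jensen's inequality. The second follows from Fatou's lemma, applied along sequences on which $\kappa$ converges, and from $\E e^{-\kappa(\xi+\kappa)}=e^{-\kappa^2/2}$.

(iii) Here $p_k\le1/k$. With probability at least $1-e^{-\ell/8}$ we have $\sup_{s\le\ell}W_s\le\ell/2$. Then $\Gamma_+\le0$ on $[0,\sqrt\ell]$, so $\Xi_k\ge\sqrt\ell/2$. Thus $p_k\le k^{-1}(e^{-|\kappa|\sqrt\ell/2}+e^{-\ell/8})$, which is summable.
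\end{proof}

\subsection{Geometric sequences}

\begin{lemma}[Separation of scales]\label{lem:geom}
Fix $N$ and $\kappa\in\R$. Let $d=1$, $y_k=\theta^{N+1-k}$ and $e_r=\kappa/(2\sqrt{h_{T-r}})$. With $p_1=1$,
\[
q_i\longrightarrow q_i^*:=p_i\prod_{k=i+1}^N(1-p_k)\qquad(\theta\downarrow0).
\]
\end{lemma}

\begin{proof}
Here $f_s=\kappa/(2\sqrt s)$ is deterministic. By \eqref{eq:qlimit}, \eqref{eq:FK} and Fatou's lemma, $Nq_i\ge\E e^{\Upsilon_\theta}$, where
\[
\Upsilon_\theta=\sum_{j\ne i}\int_{s_0}^\infty(y_i-y_j)\,\pi_j\,\frac{\kappa\dd s}{2\sqrt s}
\]
and the $\pi_j$ are determined by \eqref{eq:ratio} from a Brownian motion $W$. The integrals converge absolutely by \eqref{eq:pair}.

Restrict the $j$th integral to the window $K^{-1}\le\sqrt s\,y_k\le K$, where $k=\max\{i,j\}$. For $\theta\le1/2$ we have $y_k/2\le|y_i-y_j|\le y_k$. So by \eqref{eq:pair}, the discarded part has $L^1$ norm at most
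\[
|\kappa|\int_{(0,\infty)\setminus[1/K,K/2]}e^{|\kappa|v/2-v^2/8}\dd v .
\]
This tends to zero as $K\to\infty$, uniformly in $\theta$.

In the $k$th window, put $v=\sqrt s\,y_k$, $W^{(k)}_{v^2}=y_kW_s$ and $z_j=(y_j-y_i)/y_k$. Then
\[
R_j=\exp\bigl\{z_j\bigl(W^{(k)}_{v^2}+\kappa v-\kappa y_k\sqrt{s_0}\bigr)-z_j^2v^2/2\bigr\}.
\]
Let $\theta\downarrow0$. For $j>k$ we have $z_j\to\infty$, so $R_j\to0$ uniformly on the window, in probability. There are two cases for the other indices.
\begin{itemize}
\item If $k=i$, then $z_j\to-1$ for $j<i$. Hence $\sum_{j<i}\pi_j$ converges to the integrand of $\Xi_i$.
\item If $k>i$, then $z_j\to0$ for $j<k$ and $z_k\to1$. Hence $\pi_k$ converges to the integrand of $\Xi_k'$.
\end{itemize}
The $W^{(k)}$ are jointly Gaussian Brownian motions whose cross-covariances on $[0,K^2]$ are at most $K^2\theta$. They are therefore asymptotically independent. Letting $\theta\downarrow0$ and then $K\to\infty$, we find that $\Upsilon_\theta$ converges in law to
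\[
\kappa\Xi_i-\kappa\sum_{k>i}\Xi_k',
\]
with independent summands and $\Xi_1=0$. Fatou's lemma and Lemma~\ref{lem:two}(i) give
\[
\liminf_{\theta\downarrow0}Nq_i\ge ip_i\prod_{k>i}\frac{k(1-p_k)}{k-1}=Nq_i^* .
\]
Both $q$ and $q^*$ sum to one, so $q\to q^*$.
\end{proof}

In the next three proofs we take $\kappa=2\varepsilon$, so that $\kappa\sqrt{2L}=\lambda$. For each $N$ we first let $\theta\downarrow0$.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:kl}]
Put $c_k=kp_k\ge1$. Collecting the factors in $\prod_iNq_i^*$ gives
\[
\KL(u_0\|q^*)=\frac1N\sum_{k=2}^N\Bigl[-\log c_k-(k-1)\log\Bigl(1-\frac{c_k-1}{k-1}\Bigr)\Bigr]\ge\frac1N\sum_{k=2}^N\psi(\log c_k).
\]
By Lemma~\ref{lem:two}(ii), $\log c_k\ge(1-o(1))\lambda$ for $k\ge N/L$. Hence $\mathcal K_N(\varepsilon)\ge(1-o(1))\psi(\lambda)$, uniformly for $\lambda\le\lambda_0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:min}]
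By Lemma~\ref{lem:two}(ii) and \eqref{eq:Asum},
\[
\log\frac1{\mathcal Q_N(\varepsilon)}\ge\log\frac1{q_1^*}\ge\sum_{k=2}^Np_k\ge(1-o(1))\mathcal A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
If $\lambda\to0$, Theorem~\ref{thm:kl} and Pinsker's inequality give $\mathcal T_N\to0$. Along a subsequence with bounded $\lambda$, the Bretagnolle--Huber inequality $\|q-u_0\|_{\TV}^2\le1-e^{-\KL(u_0\|q)}$ keeps $\mathcal T_N$ away from one.

For fixed $\lambda>0$ and $x\in(0,1)$, Lemma~\ref{lem:two}(ii) gives
\[
\sum_{i\le xN}q_i^*=\prod_{xN<k\le N}(1-p_k)\le x^{e^\lambda}+o(1).
\]
Hence $\liminf\mathcal T_N\ge\sup_x(x-x^{e^\lambda})$. This is positive, and it tends to one as $\lambda\to\infty$. The remaining implications follow because $\mathcal T_N$ is nondecreasing in $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Take $\kappa=-2\varepsilon$. By Lemma~\ref{lem:two}(iii), $q_1^*\ge\prod_{k\ge2}(1-p_k)>0$, and this product does not depend on $N$. For small $\theta$ we have $q_1\ge q_1^*/2$.
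\end{proof}

\subsection{Product sets}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:env}]
We may assume $\|E\|_N>0$.

\step1{Choice of scales}
Put $\epsilon(s)=\sqrt{h_t}\,E(t)$, so that $U(s)=\epsilon(s)/\sqrt s$. Since $h_t=1/(1+s)$ and $E$ is nonincreasing in $t$, we have $\epsilon(s')\ge\epsilon(s)\sqrt{s/s'}$ for $s'\ge s$. For $k\ge0$, let
\[
s_k=2^ks_0,\qquad \mathcal I_k=[s_k,s_{k+1}),\qquad \epsilon_k=\inf_{\mathcal I_k}\epsilon .
\]
Then $\epsilon\le2\epsilon_{k+1}$ on $\mathcal I_k$. Each block has $\dd t/h_t$-measure $\frac12\log2$. With $n=\lfloor\log_2N\rfloor$, the measure $\log N$ is at most that of $4n$ blocks. Therefore
\[
\|E\|_N^2\le8\log2\,\sup_{|\mathcal S|=n}\sum_{k\in\mathcal S}\epsilon_k^2 .
\]
Put $\beta_k=\min\{1,\epsilon_k\}$. We can choose a set $\mathcal S$ of $n$ indices with $\sum_{k\in\mathcal S}\beta_k^2\ge\frac16\min\{1,\|E\|_N^2\}$.

\step2{One biased sign at each scale}
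Take $S=\prod_{k\in\mathcal S}\{\pm s_k^{-1/2}\}\subset\R^n$. On $\mathcal I_k$, for $k\in\mathcal S$, let $f_s$ equal $\beta_k/\sqrt s$ times the $k$th coordinate vector. Let $f=0$ elsewhere. The coordinates of \eqref{eq:Z} are independent, and so are their terminal signs $\sigma_k$.

Rescale the $k$th coordinate so that its points are $\pm1$ and its block is $[1,2)$. Its accumulated error is then at most one. By \eqref{eq:qlimit} and \eqref{eq:FK},
\[
g_k:=\E\sigma_k=2\Prob(\sigma_k=1)-1\ge\beta_k\,\E\int_1^2\bigl(1-\tanh(s+W_s+1)\bigr)\frac{\dd s}{\sqrt s}=c_0\beta_k,
\]
where $c_0>0$ is absolute.

\step3{Total variation}
It remains to use a known lower bound for product measures (see \cite{kont}), for which we include a short proof. Let $\alpha=g/\max\{|g|,|g|^2\}$. Then $|\alpha|\le1$ and $\alpha\cdot g=\min\{1,|g|\}$. We have
\[
\E e^{\mathrm i\alpha\cdot\sigma}=\prod_k(\cos\alpha_k+\mathrm ig_k\sin\alpha_k).
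\]
The modulus of this product is at least $\prod_k\cos\alpha_k\ge1/2$. Its argument $\sum_k\arctan(g_k\tan\alpha_k)$ lies between $\alpha\cdot g$ and $(\tan1)\,\alpha\cdot g<\pi/2$. So $\E\sin(\alpha\cdot\sigma)\ge\frac12\sin(\alpha\cdot g)$, whereas this mean is zero under $u_0$. Consequently
\[
\|q-u_0\|_{\TV}\ge\tfrac14\sin\min\{1,|g|\}\ge c\min\{1,\|E\|_N\}.\qedhere
\]
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

A bounded noise-prediction error never removes a training point from the support of the output. To preserve the weights for every training set, the error must be small compared with $1/\sqrt{\log N}$, and this suffices in every dimension and at every separation. At that scale the worst relative entropy is asymptotically $e^\lambda-1-\lambda$. The examples explain the exponential. A single point is distinguished from a cluster of $k$ points only when their distance is about $\sqrt{2\log k}$ noise standard deviations. By then the error has accumulated a shift of $2\varepsilon$ standard deviations, which multiplies the odds by about $e^{\varepsilon\sqrt{8\log k}}$.

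These are worst-case statements. The sets used for the sharp constants have widely separated scales, and a particular training set may be much less sensitive. The results concern the continuous-time sampler with exact initialization and a bound on the error along the trajectory. They do not cover errors controlled only in mean square under the reference law. We also do not determine the sharp asymptotics of the largest selection probability; Proposition~\ref{prop:max} gives only a lower bound.

\end{document}
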